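# Parallel Support Vector Machines: Pass Bounds for the Randomly Split Cascade with the Laplace Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the number of passes of the Cascade SVM of Graf et al., whose convergence theorem promises only that this number is finite. Suppose that the kernel is the Laplace kernel, that subproblems are solved exactly, and that each pass distributes the $n$ training vectors afresh at random over $m$ machines. Then the expected relative error of the dual objective is at most $\varepsilon$ after $O(m^2\log^2 n\,\log(1/\varepsilon))$ passes. The exact optimum is reached after an expected $O(m^2n^2\log^3 n)$ passes. These bounds hold for every training set, dimension, bandwidth and penalty $C$. Deterministic splits that bring every two vectors of opposite labels together need $O(n^3\log^3 n)$ passes. For both kinds of split, polynomial bounds also hold for the kernels $\exp(-\gamma\|x-x'\|^\beta)$ with fixed $0<\beta<2$. For the Gaussian kernel our bounds depend on the smallest eigenvalue of the kernel matrix.

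## 1 Introduction

The Cascade SVM [1] trains a support vector machine by solving subproblems in parallel, merging their support vectors, and feeding the result back for another pass. Its main theorem asserts that the optimum is reached in finite time. The proof rests on the finiteness of the number of subsets, so it gives no better bound than $2^n$ passes. Finite convergence was later established for general strongly connected networks [2].

One source of quantitative bounds is the theory of decomposition and Frank-Wolfe methods. Without a condition number, it gives iteration counts proportional to $1/\varepsilon$, with a factor depending on $C$ or on the margin [3][4]. Counts proportional to $\log(1/\varepsilon)$ involve a strong convexity constant, an error bound constant or the pyramidal width [5][6][7]. The closest result on exact termination is that of Fujishige, Kitahara and Végh [8] for nonnegative least squares. They combine linear convergence with a proximity argument and obtain a bound polynomial in a circuit imbalance measure. None of these quantities is controlled by $n$. For example, the smallest eigenvalue of the kernel matrix tends to zero when two inputs approach each other. Wolfe's method, a close relative of the Cascade, can take exponentially many steps [9].

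Another approach is to change the algorithm. Clarkson's sampling schemes [10], which have distributed versions for SVMs [11], need a number of rounds roughly proportional to the combinatorial dimension. This is smaller than our bound for exact termination. However, these schemes accumulate past violators or maintain a weight for every vector. Their analysis does not apply to the Cascade, which remembers only its current support vectors.

We analyze the Cascade through a different quantity, which measures the cost of splitting a search direction into moves of two coordinates. It controls both the linear rate and the time to exact termination. For the Laplace kernel we show that it is $O(\log^2 n)$ on every training set. To our knowledge, this gives the first bounds for the Cascade, on either its linear rate or its exact termination, that are polynomial in $n$ and $m$ and involve no numerical property of the data.

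## 2 The Cascade and its tests

In the binary Cascade, each of $m$ machines solves the SVM on its share of the data together with the current support vectors. The resulting support vector sets are merged along a binary tree, with one optimization at each node. The support vectors at the root start the next pass. We call the first layer of a pass a *test*.

Theorem 3 of [1] needs an additional hypothesis. If each machine holds only one class, the equality constraint forces all coefficients to be zero. No support vector is ever produced, although the optimal value is positive. The gap is in Theorem 2 of [1]: different subsets may satisfy the KKT conditions with different values of the bias. We therefore use tests that bring pairs of vectors together, or that start from a solution whose bias is determined.

### 2.1 Notation (2-class, soft margin)

Let $\Omega=\{1,\dots,n\}$, $n\ge2$, index the inputs $x_i$ and the labels $y_i=\pm1$. Let $\phi_i$ be feature vectors with $\langle\phi_i,\phi_j\rangle=K(x_i,x_j)$. Write

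$$\Phi v=\sum_i v_i\phi_i,\qquad v(A)=\sum_{i\in A}v_i,\qquad \ell_{ij}=\|\phi_i-\phi_j\|^2,\qquad D^2=\max_{i,j}\ell_{ij}.$$

A vector $v$ is *balanced* if $v(\Omega)=0$. In the variables $u_i=y_i\alpha_i$, the dual problem is

$$\max\ W(u)=\sum_i y_iu_i-\tfrac12\|\Phi u\|^2,\qquad u\text{ balanced},\quad 0\le y_iu_i\le C. \tag{1}$$

For $S\subset\Omega$, let $W(S)$ be the maximum over feasible $u$ supported in $S$. The *gaps* are $\Gamma(u)=W(\Omega)-W(u)$ and $\Gamma(S)=W(\Omega)-W(S)$. A coordinate is *free* if $0<|u_i|<C$.

Fix an optimum $u^*$ and let $s\le n$ be its number of free coordinates. By the KKT conditions there is a $b$ such that $(\partial_iW(u^*)-b)(u_i-u_i^*)\le0$ for all $i$ and all feasible $u$. With $c_i=|\partial_iW(u^*)-b|$, this gives

$$\Gamma(u)=\tfrac12\|\Phi(u-u^*)\|^2+\sum_i c_i|u_i-u_i^*|. \tag{2}$$

A *plan* for a balanced $v$ is a decomposition $v=\sum_p v^p$ over at most $n$ distinct pairs $p=(i,j)$ with $v_i>0>v_j$. Here $v^p=\pi_p(e_i-e_j)$, with weight $\pi_p>0$ and coordinate vectors $e_i,e_j$. The *cost* of the plan is

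$$\sum_p\|\Phi v^p\|^2+\sum_i\Big\|\sum_{p\ni i}\Phi v^p\Big\|^2. \tag{3}$$

We call $\rho\ge1$ a *splitting constant* of the training set if every balanced $v$ has a plan of cost at most $\rho\|\Phi v\|^2$. This property involves neither the labels nor $C$.

Finally, fix a minimum spanning tree of $\Omega$ for the weights $\ell_{ij}$. For a tree edge $e$, let $\ell_e$ be its weight and let $A_e$ be one of the two components left by its removal. By minimality, $\ell_{ij}\ge\ell_e$ whenever $i\in A_e$ and $j\notin A_e$.

### 2.2 Formal proof of the pass bound

Throughout this section $\rho$ is a splitting constant. The first theorem shows that a test removes a fixed fraction of the gap. The second shows that the gaps of all $2^n$ subsets occupy few orders of magnitude. Part (a) of the first theorem follows the second-moment analysis of randomized coordinate descent [5], applied to pairs.

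**Theorem 1:** Let $u$ be feasible, with support $S$ and gap $\Gamma>0$.

(a) If $T$ contains each vector independently with probability $1/m$, then
$$\mathbb E\,W(S\cup T)\ge W(u)+\frac{\Gamma}{2m^2\rho}.$$

(b) Some feasible step $u+a(e_i-e_j)$, $a>0$, increases $W$ by at least $\Gamma/(n\rho)$. If $i,j\notin S$, then $y_i=1$ and $y_j=-1$.

(c) If $u$ is optimal on $S$ and has a free coordinate, then for some $k\in\Omega$,
$$W(S\cup\{k\})\ge W(u)+\frac{\Gamma}{n\rho\,(4+8D^2W(\Omega))}.$$

Proof: Let $v=u^*-u$ and $G=\nabla W(u)$, so that $G\cdot v=\Gamma+\frac12\|\Phi v\|^2$. Take a plan for $v$ of cost at most $\rho\|\Phi v\|^2$. If $v'$ is the sum of some of its terms and $0\le\lambda\le1$, then $u+\lambda v'$ is balanced and lies coordinatewise between $u$ and $u^*$. It is therefore feasible.

(a) Put $q=1/m$ and let $v'$ be the sum of the terms whose two indices lie in $T$. Then $\mathbb Ev'=q^2v$. Two pairs are both selected with probability $q^4$, $q^3$ or $q^2$, according as they share zero, one or two indices. Hence

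$$\mathbb E\|\Phi v'\|^2=q^4\|\Phi v\|^2+(q^3-q^4)\sum_i\Big\|\sum_{p\ni i}\Phi v^p\Big\|^2+q^2(1-q)^2\sum_p\|\Phi v^p\|^2\le2\rho q^2\|\Phi v\|^2.$$

For $\lambda=1/(2\rho)$, the expected gain of the step $\lambda v'$ is at least

$$\lambda q^2\big(\Gamma+\tfrac12\|\Phi v\|^2\big)-\lambda^2\rho q^2\|\Phi v\|^2=\lambda q^2\Gamma.$$

The new point is supported in $S\cup T$.

(b) For $\lambda=1/\rho$, the gains of the separate steps $\lambda v^p$ add up to at least

$$\lambda\big(\Gamma+\tfrac12\|\Phi v\|^2\big)-\tfrac12\lambda^2\rho\|\Phi v\|^2=\Gamma/\rho.$$

There are at most $n$ such steps. The statement about the labels follows from feasibility.

(c) Let $\Delta$ be the gain of the step in (b). If $i$ or $j$ lies in $S$, we are done. Otherwise $a\le C$, and with $w=\Phi u$,

$$\Delta=ah-\tfrac12a^2\ell_{ij},\qquad h=G_i-G_j=2-\langle w,\phi_i-\phi_j\rangle>0.$$

We claim that $\Delta\le h^2W(\Omega)$. Scaling $u$ down cannot increase $W$, so $\sum_k y_ku_k\ge\|w\|^2$ and thus $W(u)\ge\frac12\|w\|^2$. If $h\ge1$, the claim follows from $\Delta\le\Gamma\le W(\Omega)$. If $h<1$, then $\|w\|^2\ell_{ij}>1$, and
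$$\Delta\le \frac{h^2}{2\ell_{ij}}\le \frac{h^2\|w\|^2}{2}\le h^2W(\Omega).$$

By optimality on $S$, the gradient has a common value $b'$ on the free coordinates. One of $G_i-b'$ and $b'-G_j$ is at least $h/2$. By symmetry, assume it is the first.

The distances of all coordinates of $u$ to their lower bounds add up to a multiple of $C$, since $u$ is balanced. Each non-free coordinate contributes $0$ or $C$. The free coordinates therefore contribute a positive multiple of $C$. Consequently, for any $0\le a'\le C$ we can raise $u_i$ by $a'$ and lower the free coordinates by a total of $a'$. This gains at least $a'h/2-a'^2D^2/2$. With $a'=\min\{a,h/(2D^2)\}$, the gain is at least

$$\frac{a'h}{4}\ge\min\Big\{\frac\Delta4,\frac{h^2}{8D^2}\Big\}\ge\frac{\Delta}{4+8D^2W(\Omega)}.\qquad\blacksquare$$

For the next theorem we use Hoffman's circulation theorem [12]. Give each arc of a directed graph a nonempty closed interval of allowed flows, possibly unbounded. A circulation exists if and only if, for every node set $X$, the lower bounds of the arcs entering $X$ sum to at most the upper bounds of the arcs leaving $X$. The counting step at the end of the proof is a variant of Goemans' lemma on geometric sequences of signed sums (see [13]).

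**Theorem 2:** Let $\Lambda=128\rho n^7$. If subsets $S_1,\dots,S_N$ have positive gaps and $\Gamma(S_{j+1})\le\Gamma(S_j)/\Lambda$ for all $j<N$, then $N<6n(s+1)$.

Proof: We first replace the gap by the value of a flow problem. Let $v$ be balanced. In a plan for $v$, the pairs with exactly one index in $A_e$ have total weight at least $|v(A_e)|$. The Cauchy-Schwarz inequality and (3) give the first inequality in

$$\ell_e\,v(A_e)^2\le n\rho\|\Phi v\|^2,\qquad\|\Phi v\|\le\sum_e\sqrt{\ell_e}\,|v(A_e)|. \tag{4}$$

The second follows from $\Phi v=\sum_e v(A_e)(\phi_i-\phi_j)$, where $e=\{i,j\}$ and $i\in A_e$. Define

$$M(v)=\max\Big\{\max_e\ell_e\,v(A_e)^2,\ \max_i c_i|v_i|\Big\},$$

and let $\mu(S)$ be the minimum of $M(u-u^*)$ over feasible $u$ supported in $S$. By (2) and (4),

$$\frac{\mu(S)}{2n\rho}\le\Gamma(S)\le n^2\mu(S). \tag{5}$$

Add to the tree a node $o$ and, for each $i$, a path $o\to i'\to i$. Orient each tree edge $e$ out of $A_e$. Circulations in this network correspond to balanced vectors $v$: the path to $i$ carries $v_i$, and the edge $e$ carries $v(A_e)$.

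For $z>0$, the inequality $\mu(S)\le z$ holds exactly when there is a circulation with the following bounds.

- The flow on $o\to i'$ lies between $-u_i^*$ and $y_iC-u_i^*$ if $i\in S$. It equals $-u_i^*$ otherwise.
- The absolute flow is at most $z/c_i$ on $i'\to i$, and at most $\sqrt{z/\ell_e}$ on $e$. We call these $2n-1$ numbers *capacities*. Division by zero gives infinite capacity.

Hoffman's condition for a set $X$ says that a number $\sigma_X$, independent of $z$, is at most the sum of the capacities crossing $X$. Each $\sigma_X$ is an integer combination of $C$ and the $s$ free coordinates of $u^*$, with coefficients of absolute value at most $n$.

Suppose $\mu(S)>0$. There are finitely many conditions, all monotone in $z$, so one of them fails for all $z<\mu(S)$ and holds at $z=\mu(S)$. It involves at least one capacity and no infinite one, and by continuity it is an equality at $\mu(S)$. Call its left side $\sigma(S)$, and assign to $S$ a crossing arc of largest capacity. At $z=\mu(S)$ this capacity lies in $[\sigma(S)/(2n),\sigma(S)]$. In particular $\sigma(S)>0$.

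If $N\ge6n(s+1)$, then $k=3(s+1)$ of the sets are assigned the same arc. By (5), $\mu$ falls by a factor of at least $64n^4$ from each of these sets to the next. The capacity of the arc therefore falls by a factor of at least $8n^2$. The corresponding numbers $\sigma_1,\dots,\sigma_k$ thus satisfy $\sigma_{j+1}\le\sigma_j/B$ with $B=4n$.

It follows that the $B^k$ sums $\sum_j a_j\sigma_j$ with $a_j\in\{0,\dots,B-1\}$ are distinct. Each is an integer combination of the same $s+1$ numbers, with coefficients of absolute value at most $k(B-1)n$. Hence $B^k\le(2kBn)^{s+1}$. This means $16n^2\le6n(s+1)$, which is false because $s\le n$. $\blacksquare$

**Definition 1.** Let $F_0=\{\emptyset\},F_1,F_2,\dots$ be families of subsets of $\Omega$. Let $u^t$ be any optimal solution on a set of $F_t$ with the largest value of $W$, and let $S_t$ be its support. The sequence is a *Cascade* if some set of $F_{t+1}$ contains $S_t$, for every $t$.

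The layer $F_{t+1}$ is a *test* if all its sets contain $S_t$ and their union is $\Omega$. These are the two conditions used in [1]. A test is called:

- *random* if its sets are $S_t\cup T_1,\dots,S_t\cup T_m$, where each vector is assigned to one $T_k$ uniformly, independently of the other vectors and of the past;
- *pairwise* if every two vectors of opposite labels lie in a common set;
- *anchored* if $u^t$ has a free coordinate.

**Theorem 3:** Consider a Cascade with infinitely many tests of one of these kinds, and put

$$R=\begin{cases}2m^2\rho&\text{for random tests},\\ n\rho&\text{for pairwise tests},\\ n\rho\,(4+8D^2W(\Omega))&\text{for anchored tests}.\end{cases}$$

After $k$ such tests the gap is at most $e^{-k/R}\,W(\Omega)$. The number of such tests until the gap is zero is at most

$$12\,n(s+1)\,\big\lceil R\ln(256\rho n^7)\big\rceil. \tag{6}$$

For random tests, both bounds hold in expectation.

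Proof: The gap starts at $W(\Omega)$. It never increases, because $u^t$ is feasible for some set of $F_{t+1}$. By the corresponding part of Theorem 1, each test multiplies it by at most $1-1/R$, in conditional expectation for random tests. This proves the first claim.

Group the tests into blocks of length $\lceil R\ln(2\Lambda)\rceil$. Call a block successful if the gap at its end is at most $1/\Lambda$ times the gap at its start. By Markov's inequality, each block is successful with conditional probability at least $1/2$. With pairwise or anchored tests, every block is successful.

If the gap were positive after $6n(s+1)$ successful blocks, the supports at the ends of these blocks would contradict Theorem 2. The expected number of blocks needed for that many successes is at most $12n(s+1)$. $\blacksquare$

The binary Cascade performs one test per pass, and redistributing the data makes that test random. A pairwise test is obtained by cutting each class into $k$ parts and using all $k^2$ combinations. Anchored tests cover a fixed, arbitrary split whenever a free support vector determines the bias.

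### 2.3 Interpretation of the splitting constant

Two nearby inputs create a direction $e_i-e_j$ of very small curvature. This spoils an eigenvalue bound, but a machine that holds both vectors optimizes along that direction exactly. A small splitting constant means that all directions of small curvature can be assembled from such pairs, with little cancellation between them.

The step in Theorem 1(a) changes only coordinates in $T$. The same linear rate therefore holds if a machine freezes all other coefficients and optimizes only its own share, about $n/m$ variables.

## 3 Splitting constants of kernels

We construct plans by matching from the bottom of a hierarchy upwards, as in tree approximations of the earth mover's distance [14]. Take a family of subsets, including $\Omega$, in which any two are nested or disjoint. Visit each set after its subsets. While the set contains unmatched positive and negative amounts of $v$, match two such coordinates until one is exhausted.

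Each match exhausts a coordinate, so the result is a plan. We call it the *greedy plan*. When a set $A$ is finished, its unmatched amounts have a common sign and total size $|v(A)|$.

### 3.1 The Laplace kernel

The hierarchy will be built from random slabs, as in locality-sensitive hashing [15]. Random partitions were used to represent kernels in [16]. The closest earlier inequality is Ball's bound on the eigenvalues of a Euclidean distance matrix in terms of the minimal separation of the points [17]. Here all scales must be treated together, and for that purpose we soften the boundaries of the slabs.

**Theorem 4:** Let $K(x,x')=\exp(-\gamma\|x-x'\|^\beta)$, with the Euclidean norm, $\gamma>0$ and $0<\beta\le1$. Every training set has a splitting constant $\rho=O(\log^2n)$, with an absolute implied constant.

Proof: *Step 1: the numbers $\ell_{ij}$ are Euclidean distances.* For $a>0$ and $r\ge0$ we have the standard identity

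$$e^{-ar}=\frac a{2\sqrt\pi}\int_0^\infty e^{-tr^2}\,t^{-3/2}e^{-a^2/(4t)}\,dt.$$

Since $e^{-1/(4t)}\ge e^{-1/t}$, the function $2e^{-r}-e^{-2r}$ is a nonnegative mixture of the functions $e^{-tr^2}$. By Schoenberg's theorem [18], $\exp(-t\|x-x'\|^{2\beta})$ is a positive semidefinite kernel for $t>0$ and $0<\beta\le1$.

Thus the matrix with entries $2K_{ij}-K_{ij}^2$ is the Gram matrix of unit vectors, whose squared distances are $2(1-K_{ij})^2$. Multiplying these vectors by $\sqrt2$ gives points $\xi_i$ with

$$\|\xi_i-\xi_j\|=2(1-K_{ij})=\ell_{ij}.$$

Fix a balanced $v$, and note that

$$\|\Phi v\|^2=-\tfrac12\sum_{i,j}v_iv_j\ell_{ij}. \tag{7}$$

*Step 2: a random hierarchy.* Let $J$ be the smallest positive integer with $2^J\ge4n^2J(J+1)$. Then $J=O(\log n)$. Put $\eta=2^{-J}$.

A *cut at scale $\tau$* draws a standard Gaussian vector $g$ and an independent uniform $\omega\in[0,1]$. It computes $a_i=\langle g,\xi_i\rangle/\tau+\omega$ and groups the indices by $\lfloor a_i\rfloor$. A *level* consists of $J$ independent cuts at one scale. It is *good* if:

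1. in each cut, every $a_i$ has fractional part at least $\eta$;
2. every pair with $\ell_{ij}\ge2\tau$ is separated by some cut;
3. no pair with $\ell_{ij}\le\eta\tau$ is separated by any cut.

One cut separates a pair with $\ell_{ij}\ge2\tau$ with probability at least $1/2$. It separates any pair with probability at most $\mathbb E|a_i-a_j|\le\ell_{ij}/\tau$. A level therefore fails to be good with probability at most

$$nJ\eta+\tfrac12n^2\eta+\tfrac12n^2J\eta\le2n^2J\eta\le\frac1{2(J+1)}. \tag{8}$$

Draw $\tau_0\in[1,2)$ with density $1/(\tau\ln2)$, and put $\tau_k=2^k\tau_0$ for $k\in\mathbb Z$. Independently for each $k$, draw a level at scale $\tau_k$, conditioned on being good. Let $P_k$ be the partition generated by all levels $j\ge k$.

These partitions are nested, and $P_k=\{\Omega\}$ for large $k$. By condition 2, the cells produced by level $k$ have diameter less than $2\tau_k$. By condition 3, no level $j>k+J$ cuts such a cell. Hence $P_k$ is already generated by the levels $k,\dots,k+J$. Put

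$$X_k=\sum_{A\in P_k}v(A)^2.$$

*Step 3: the cost of the greedy plan.* Take the greedy plan for the cells of all the $P_k$. Write $\pi_{ij}$ for the weight matched between $i$ and $j$, and put $r_i(z)=\sum_{j:\ell_{ij}>z}\pi_{ij}$. Since $\ell$ satisfies the triangle inequality,

$$\langle\phi_i-\phi_j,\phi_i-\phi_{j'}\rangle=\tfrac12(\ell_{ij}+\ell_{ij'}-\ell_{jj'})\le\min\{\ell_{ij},\ell_{ij'}\}.$$

Both $\|\sum_{p\ni i}\Phi v^p\|^2$ and $\sum_{p\ni i}\|\Phi v^p\|^2$ are therefore at most

$$\sum_{j,j'}\pi_{ij}\pi_{ij'}\min\{\ell_{ij},\ell_{ij'}\}=\int_0^\infty r_i(z)^2\,dz.$$

For $z\ge2\tau_k$, the number $r_i(z)$ is at most the amount of $i$ left unmatched when its cell of $P_k$ is finished. Thus $\sum_ir_i(z)^2\le X_k$. Integrating over the intervals $[2\tau_k,4\tau_k]$ gives

$$\text{cost}\le4\sum_k\tau_kX_k. \tag{9}$$

*Step 4: soft cuts.* Let $(f_k)_{k\in\mathbb Z}$ be orthonormal vectors. Define a curve $\theta$ of unit vectors as follows. On $[k,k+\eta]$ it turns from $f_{k-1}$ to $f_k$ along a quarter circle at constant speed. On $[k+\eta,k+1]$ it stays at $f_k$.

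A cut then defines a positive semidefinite matrix $\langle\theta(a_i),\theta(a_j)\rangle$, with entries in $[0,1]$. Under condition 1, its entry is $1$ if $i$ and $j$ lie in the same slab and $0$ otherwise.

Consider an unconditioned cut, fix $g$, and put $\delta=|a_i-a_j|$. The quantity $1-\langle\theta(a_i),\theta(a_j)\rangle$ is at most $\min\{1,\pi^2\delta^2/(8\eta^2)\}$. It is nonzero with probability at most $\delta+\eta$ over $\omega$. Its mean over $\omega$ depends only on $\delta$ and is at most $3\min\{\delta,\delta^2/\eta\}$. After averaging over $g$, the mean depends only on $r=\ell_{ij}/\tau$ and is at most $3\min\{r,r^2/\eta\}$.

Now take independent unconditioned levels at the scales $\tau,2\tau,\dots,2^J\tau$, and let $Q$ be the entrywise product of the matrices of all their cuts. By the Schur product theorem, $Q$ is positive semidefinite. Its mean has the form $\mathbb EQ_{ij}=H(\ell_{ij}/\tau)$. Summing the previous estimate over the cuts gives

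$$0\le1-H(r)\le\min\{1,\ 6Jr,\ 6Jr^2/\eta\}.$$

Splitting the following integral at $1$ and $1/\eta$, we obtain

$$I:=\int_0^\infty\big(1-H(1/\tau)\big)\,d\tau\le1+6J^2\ln2+6J. \tag{10}$$

*Step 5: summing the scales.* Put $E(\tau)=\sum_{i,j}v_iv_jH(\ell_{ij}/\tau)$. For $\tau=\tau_k$, the form $v^{\mathsf T}Qv$ is always nonnegative, and it equals $X_k$ when all $J+1$ levels are good. By (8), this event has probability at least $1/2$. In the conditioned hierarchy we therefore have $\mathbb E[X_k\mid\tau_0]\le2E(\tau_k)$.

Since $v$ is balanced, a change of scale in each term and (7) give

$$\int_0^\infty E(\tau)\,d\tau=-\sum_{i,j}v_iv_j\int_0^\infty\big(1-H(\ell_{ij}/\tau)\big)\,d\tau=2I\|\Phi v\|^2.$$

Averaging (9), also over $\tau_0$, yields

$$\mathbb E[\text{cost}]\le\frac8{\ln2}\int_0^\infty E(\tau)\,d\tau=\frac{16I}{\ln2}\|\Phi v\|^2.$$

Some hierarchy has cost at most this mean, and $I=O(\log^2n)$ by (10). $\blacksquare$

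### 3.2 Exponents up to the Gaussian

For larger exponents we compare the kernel with compactly supported ones, an idea familiar from eigenvalue bounds for radial interpolation [19]. The trace inequality in the proof is Vybíral's variant of the Schur product theorem [20].

**Theorem 5:** For $K(x,x')=\exp(-\gamma\|x-x'\|^\beta)$ with $\gamma>0$ and $0<\beta<2$, every training set has the splitting constant $\rho=18n^4/(2-\beta)$.

Proof: Rescale so that $\gamma=1$, and place the inputs isometrically in $\mathbb R^n$. Let $\psi$ be the positive multiple of $(\frac14-\|x\|^2)_+$ with unit $L^2$ norm. Integration in polar coordinates gives $\|\nabla\psi\|_2^2=2n(n+4)$. By symmetry, the derivative in any unit direction has squared norm $2(n+4)$.

The function $h(x)=\int\psi(z)\psi(z-x)\,dz$ is radial, nonnegative and positive definite. It satisfies $h(0)=1$ and vanishes for $\|x\|\ge1$. Moreover,

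$$1-h(x)=\tfrac12\|\psi-\psi(\cdot-x)\|_2^2\le(n+4)\|x\|^2,$$

so $1-h(x)^2\le\min\{1,6n\|x\|^2\}$. By scaling, there is a constant $I$ with

$$\int_0^\infty\big(1-h(x/\tau)^2\big)\beta\tau^{\beta-1}\,d\tau=I\|x\|^\beta,\qquad1\le I\le\frac{2(6n)^{\beta/2}}{2-\beta}\le\frac{12n}{2-\beta}.$$

Put $\nu(d\tau)=\beta\tau^{\beta-1}d\tau/I$.

Fix a balanced $v$ and a tree edge $e$ with $\ell_e>0$. Let $\delta$ be the smallest input distance between $A_e$ and its complement, so that $\ell_e=2(1-\exp(-\delta^\beta))$. The function

$$h_0(x)=\exp\Big(-\tfrac12\int_\delta^\infty\big(1-h(x/\tau)^2\big)\,\nu(d\tau)\Big)$$

is positive definite. Indeed, truncating the integral gives a positive multiple of the exponential of a positive definite function, and $h_0$ is the limit of these.

Let $\tau_1,\dots,\tau_k$ be a Poisson process on $(0,\delta]$ with intensity $\nu$, and put $L(x)=h_0(x)\prod_{j\le k}h(x/\tau_j)$. The exponential formula for Poisson processes gives $\mathbb EL(x)^2=\exp(-\|x\|^\beta)$.

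Write $L(x_i-x_j)=\langle z_i,z_j\rangle$ with unit vectors $z_i$. For a nonempty set $A$, the symmetric matrix $Z=\sum_{i\in A}v_iz_iz_i^{\mathsf T}$ has trace $v(A)$ and rank at most $|A|$. Hence

$$\sum_{i,j\in A}v_iv_jL(x_i-x_j)^2=\|Z\|_F^2\ge v(A)^2/|A|.$$

If $k\ge1$, then $L$ vanishes between $A_e$ and its complement. Applying the last inequality to both sets shows that the full quadratic form is then at least $4v(A_e)^2/n$. If $k=0$, it is still nonnegative. By concavity,

$$\Pr(k\ge1)=1-\exp(-\delta^\beta/I)\ge\ell_e/(2I).$$

Taking expectations gives

$$\ell_e\,v(A_e)^2\le\tfrac12nI\,\|\Phi v\|^2, \tag{11}$$

which also holds when $\ell_e=0$.

Root the spanning tree and take the greedy plan for its subtrees. The pairs whose tree path uses $e$ have total weight $|v(A_e)|$. By the triangle inequality and (11),

$$Y:=\sum_p\|\Phi v^p\|\le\sum_e\sqrt{\ell_e}\,|v(A_e)|\le n\sqrt{nI/2}\;\|\Phi v\|.$$

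The first sum in (3) is at most $Y^2$. In the second sum, the positive and the negative coordinates each contribute at most $Y^2$. The cost is thus at most $3Y^2\le18n^4\|\Phi v\|^2/(2-\beta)$. $\blacksquare$

## 4 Resulting numbers of passes

Table 1 combines Theorems 3 and 4, using $D^2\le2$ and $W(\Omega)\le Cn$ in the last row. By (2), the squared error of the weight vector is at most twice the gap, so it decreases at the same rate.

| Test | Gap at most $\varepsilon W(\Omega)$ | Exact optimum |
|---|---|---|
| Random (in expectation) | $m^2\log^2n\,\log(1/\varepsilon)$ | $m^2n(s+1)\log^3n$ |
| Pairwise | $n\log^2n\,\log(1/\varepsilon)$ | $n^2(s+1)\log^3n$ |
| Anchored | $(1+Cn)\,n\log^2n\,\log(1/\varepsilon)$ | $(1+Cn)\,n^2(s+1)\log^3n$ |

**Table 1:** Sufficient numbers of tests, up to absolute constants, for $\exp(-\gamma\|x-x'\|^\beta)$ with $0<\beta\le1$. The Laplace kernel is the case $\beta=1$. Here $\varepsilon\le1/2$, and $s\le n$ is the number of free support vectors of an optimum.

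For $1<\beta<2$, Theorems 3 and 5 bound the number of random or pairwise tests by a polynomial in $n$, $m$ and $1/(2-\beta)$. The bounds for these two kinds of test also cover separable hard-margin problems, because a sufficiently large finite $C$ changes none of the subproblem solutions.

If an arbitrary kernel matrix has smallest eigenvalue $\lambda_{\min}>0$, every plan costs at most $2D^2\|v\|_2^2$. Theorem 3 then applies with $\rho=2D^2/\lambda_{\min}$. This includes the Gaussian kernel on distinct inputs.

Our method gives no data-independent bound for the Gaussian kernel. For the inputs $-\delta,0,\delta$ and $v=(1,-2,1)$, the only plan has cost of order $\delta^2$, while $\|\Phi v\|^2$ is of order $\delta^4$. Finally, all our bounds count passes. They do not limit the size of the support vector sets, and we do not claim that their exponents are optimal.
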